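# Guaranteed Forecast Horizons Are Uncomputable: Dynamic Lot-sizing Models with Real-valued Demands in Seasonal Ranges

Claude

*Autonomous unpublished manuscript*

Forward algorithms recognize a forecast horizon once they have read the data up to it. A planner, however, must choose the length of the forecast beforehand, knowing only rough bounds on demand. In this paper we ask what length is guaranteed to suffice when each demand lies in a given interval and the intervals eventually repeat with the seasons. For the Wagner-Whitin model with a constant setup cost $K$, a constant holding cost and real-valued demands, we show that it is undecidable whether any length suffices to fix the first order. This remains true if the intervals are arbitrarily narrow and any loss below $K/6$ is tolerated. With seasonal costs, it is also undecidable whether a rolling procedure with some fixed window is always optimal. With constant costs, integer demands and some assured demand in every season, the first question becomes PSPACE-complete ($K$ in unary), and the required length can be finite but exponential in a power of the input size.

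(*Forecast Horizons; Rolling Horizons; Lotsizing; Undecidability*)

## 1. Introduction

An optimal first decision can often be found from the data of a limited number of periods. Federgruen and Tzur (1995) made this observation algorithmic for dynamic programs with a single indicator of the future. Their algorithm GENFOR reads the data in order and identifies the minimal forecast horizon as soon as it is reached. Their information sets allow some knowledge to be available in advance, and they show that advance bounds on costs and demands limit the size of the algorithm's list. They leave aside whether a horizon will be reached at all.

In this paper we ask whether advance bounds on the demands also tell us how far the algorithm will have to read. Suppose that a range is given for the demand of each period, and that the ranges repeat from season to season after an initial segment. The *guaranteed horizon* is the largest minimal forecast horizon of any demand sequence within the ranges. It is the number of periods for which a forecasting system must be built.

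One would expect this number to be computable in the basic model with constant costs. Its difference functions are linear and monotone, its order cycles are bounded in the instances we consider, and each finite problem is solved in linear time. We show that it is not computable. Section 2 gives the definitions, and the results are as follows.

* With constant costs and real-valued demands, no algorithm can separate instances with a finite guaranteed horizon from instances in which some demand sequence makes every first order lose $K/6$ for arbitrarily long study horizons. No computable function bounds the finite guaranteed horizons. There are also ranges within which every eventually periodic sequence has a forecast horizon, while some other sequence has none (§3).
* With seasonal setup, purchase and holding costs, it is undecidable whether some fixed window makes *all* decisions of a rolling procedure optimal (§4).
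* With constant costs, integer demands and some assured demand in each season, finiteness of the guaranteed horizon is decidable. It is PSPACE-complete when $K$ is written in unary, and finite guaranteed horizons can be exponential in a power of the input size (§5).

The proofs make two ordering patterns compete. One pattern loses ground whenever certain demands lie strictly inside their ranges. The other gains ground whenever the demands violate certain linear equations. The first pattern can therefore stay in the race forever only if the demands come close to solving an infinite mixed-integer system. Small violations accumulate, so the results do not depend on how ties are broken.

General conditions for the existence of horizons were given by Bean and Smith (1984, 1993); see Chand et al. (2002) for a survey. We discuss the lot-sizing literature in §§3 and 5. Undecidability is known for the stability of queueing systems (Gamarnik 2002) and for the ultimate rank of a set of max-plus matrices (Daviaud et al. 2017). The latter problem also concerns loss of memory in a dynamic program, but it allows an arbitrary transition structure. We know of no earlier undecidability result for deterministic lot sizing. Our starting point is the theorem of Hooper (1966), together with the standard encoding of a tape by two real numbers (Koiran et al. 1994, Blondel et al. 2001, Kari 2007).

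Our instances have long seasons and many periods without demand. They do not conflict with the short horizons observed in experiments (Federgruen and Tzur 1994). They show that no effective theory of guaranteed horizons can cover the whole basic model.

## 2. Guaranteed Horizons and Periodic Systems

### 2.1. The Model

Demands $d_1,d_2,\ldots\ge0$ must be met without backlogging, from an empty initial inventory. Except in §4, each order costs $K>0$ and each unit held at the end of a period costs 1. An optimal plan then orders only in periods with positive demand and zero starting inventory. It is a shortest path in the network of Wagner and Whitin (1958).

A *range forecast* is a sequence of rational intervals $[a_t,b_t]\subset[0,\infty)$ with $a_1>0$. It is given by an initial segment and one *season*, which repeats forever. A sequence $d$ is *admissible* if $d_t\in[a_t,b_t]$ for all $t$.

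The *first lot* is the quantity ordered in period 1. The *regret* of a first lot $Q$ for the study horizon $t$ is the least cost for periods $1,\ldots,t$ with first lot $Q$, minus the optimal cost.

DEFINITION 1. Period $m$ is a *forecast horizon* for $d$ if some first lot is optimal for every study horizon $t\ge m$ and every nonnegative sequence that agrees with $d$ in periods $1,\ldots,m$. The *guaranteed horizon* $m^*$ is the least $m$ that is a forecast horizon for every admissible $d$. If there is no such $m$, then $m^*=\infty$.

The first part of the definition is the usual one, specialized to known costs. Every period after a forecast horizon is again a forecast horizon.

### 2.2. Periodic Systems

DEFINITION 2. A *periodic system* consists of a set $J\subseteq\{1,\ldots,n\}$ and rational vectors $A_e,B_e\in[1,2]^n$ ($e=1,\ldots,r$), such that the $r$ equations $A_e\cdot x+B_e\cdot x'=0$ together imply $\sum_i x_i=0$. Let $\mathcal X=\{x\in[-1,1]^n:x_1=1\}$, and define the *violation*

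$$\varphi(x,x')=\sum_{e=1}^r|A_e\cdot x+B_e\cdot x'|+\sum_{i\in J}(1-|x_i|).$$

A sequence $x^0,\ldots,x^S$ in $\mathcal X$ is a *solution of length $S$* if $\varphi(x^s,x^{s+1})=0$ for all $s<S$. An infinite sequence with this property for all $s$ is a *solution*.

The special form is no restriction. Suppose that finitely many rational linear equations link consecutive vectors $z^s,z^{s+1}$, whose coordinates lie in $[0,1]$ and some of which must be binary. Substitute $x_i=2z_i-1$, let $J$ index the binary coordinates, and absorb constants into a new coordinate $x_1=1$. For each coordinate, add a new one and an equation making it the negative of the first.

Write the resulting equations as $g_e(x,x')=0$, with integer coefficients bounded in absolute value by $G$. Put $g_0=\sum_i x_i+\sum_i x_i'$, which vanishes along every solution. The equations

$$g_0=0,\qquad \tfrac32\,g_0+\frac{g_e}{2G}=0\quad\text{for all }e\tag{1}$$

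form a periodic system. It has a solution if and only if the original system has one. Solutions of finite length of the original system also carry over.

LEMMA 1. *It is undecidable whether a periodic system has a solution.*

PROOF. Hooper (1966) proved that it is undecidable whether a Turing machine has a configuration, with arbitrary state and arbitrary two-way infinite tape, from which it never halts. Let the alphabet be $\{0,\ldots,k-1\}$, and number the states.

A *case* consists of a state $q$, a scanned symbol $a$ and a symbol $b$ to the left of the head, such that the machine has a move. Give each case a binary variable $z$ and variables $\lambda,\mu\in[0,z]$, using slack variables for the upper bounds. Require the $z$'s to sum to 1.

Write $[a,\omega]=(2az+\omega)/(2k)$. The *current triple* is the sum, over all cases, of $(qz,[b,\lambda],[a,\mu])$. If in a given case the machine writes $c$ and enters state $q'$, that case contributes to the *next triple*

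$$(q'z,\,[c,[b,\lambda]],\,\mu)\ \text{ for a right move},\qquad (q'z,\,\lambda,\,[b,[c,\mu]])\ \text{ for a left move}.$$

Require the current triple at step $s+1$ to equal the next triple at step $s$. All these equations are linear.

An infinite run gives a solution, by encoding a half tape $t_1,t_2,\ldots$ as $\sum_i2t_i(2k)^{-i}$. Conversely, decode $\omega\in[0,1]$ as follows. If $2k\omega\in[2a,2a+1]$ for a symbol $a$, the string is $a$ followed by the decoding of $2k\omega-2a$. Otherwise the string consists of zeros. In a solution, each current triple decodes to a configuration in the selected case, and the next triple decodes to its successor. The machine thus runs forever. □

LEMMA 2. *If a periodic system has no solution, then for every $C$ there is an $S$ such that $\sum_{s<S}\varphi(x^s,x^{s+1})>C$ for all $x^0,\ldots,x^S\in\mathcal X$.*

PROOF. If there were solutions of every finite length, compactness would give a solution. Hence, for some $S_0$, the continuous function $\sum_{s<S_0}\varphi(x^s,x^{s+1})$ has a positive minimum on $\mathcal X^{S_0+1}$. Apply this to sufficiently many consecutive stretches of length $S_0$. □

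## 3. Dynamic Lot-sizing Models with Constant Costs

Explicit horizons are known in two situations. For constant initial demand, Chand et al. (1990) prove existence in the undiscounted model. In the discounted model, Chand et al. (1992) obtain the sharp bound $k(k+1)$, where $k$ is the number of periods covered by the economic order quantity. For convex costs, Smith and Zhang (1998) and Ghate and Smith (2009) derive closed-form horizons. We show that no effective formula extends to setup costs combined with seasonal ranges.

### 3.1. The Instance

Fix a periodic system. Let

$$W=40r+2,\qquad L=1000W,\qquad K=L^2/2,$$

and fix a rational $\eta$ with $0<\eta\le1/(100nL)$. We first place the demands at rational times, with a holding cost of 1 per unit per unit of time. A point with positive demand is a *site*, and $T_v$ is the time of site $v$.

**Cycles.** For $\tau\ge1$, *cycle* $\tau$ is the interval $((\tau-1)L,\tau L]$. A sequence $x^0,x^1,\ldots$ in $\mathcal X$ determines perturbations

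$$y_{2(ns+i)}=\eta x^s_i\quad(s\ge0,\ 1\le i\le n),\qquad y_\tau=0\quad(\tau\text{ odd}).$$

**Tracks.** A *track* has a lag $g$ and half-widths $\alpha_g(\tau)\in\{0\}\cup[1,2]$. In cycle $\tau$ it has sites at the times $\tau L-g\pm\alpha_g(\tau)$, which coincide if the half-width is zero. A *fork* is a maximal run of cycles in which the half-width is positive. We use the following tracks, with all unspecified half-widths equal to zero.

* The *red track* has lag $L/2$. Its half-width is 1 in the cycles $2(ns+i)$ with $i\in J$.
* The two *guard tracks* have lags $0$ and $L-20$.
* For $e=1,\ldots,r$ and $\pi\in\{0,1\}$, there is a *check track* with lag $40e-20\pi$. For each $s\ge0$ with $s\equiv\pi\pmod 2$, it has a fork through cycles $2ns+2,\ldots,2n(s+2)$. The half-width is $A_{e,i}$ in cycle $2(ns+i)$, it is $B_{e,i}$ in cycle $2(n(s+1)+i)$, and it is 1 in the odd cycles of the fork.

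Guard and check tracks are *blue*. Four further sites form "cycle 0":

* the origin $o$, at time $-1.8L$;
* a blue site $\beta$, at time $-L$;
* a red site $\rho$, at time $-L/2$;
* a blue site at time $0$.

Every blue site is within $W$ of a multiple of $L$, and every red site is within 1 of an odd multiple of $L/2$. Consecutive sites are between 2 and $0.8L$ apart.

An arc from cycle $\tau\ge1$ to cycle $\tau+1$ within one track is a *track arc*, unless it joins opposite sides of a fork. Each site in a fork has exactly one incoming track arc.

**Demands.** Let $\kappa_v=\alpha^2/2$ if $v$ is in the last cycle of a fork and has half-width $\alpha$, and let $\kappa_v=0$ otherwise. For a fork site $v$ whose incoming track arc spans time $\ell$, define $\varepsilon_v$ by

$$\tfrac12(\ell-L)^2+\varepsilon_v\ell+\kappa_v=\begin{cases}\eta&\text{if }v\text{ is red},\\0&\text{if }v\text{ is blue}.\end{cases}\tag{2}$$

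For other sites, put $\varepsilon_v=0$. Since $|\ell-L|\le2$ in (2), we have $|\varepsilon_v|\le5/L$.

Let $X_v=T_v+\varepsilon_v$, and let $v^+$ be the site following $v$. The demand at $v$ is $X_{v^+}-X_v$, plus $y_\tau$ if $T_v=\tau L$ with $\tau\ge1$. Thus the only uncertain demands are the numbers $20+y_\tau$.

To obtain periods, let $Z$ be a common denominator of the site times. Divide time into periods of length $1/Z$, starting at $o$, and use the setup cost $ZK$ and holding cost 1 per period. This multiplies all costs by $Z$, so we continue in the original units. The result is a range forecast with a season of $4n$ cycles. Its admissible sequences correspond exactly to the sequences in $\mathcal X$.

### 3.2. Arc and Path Costs

An arc $(u,v)$ represents an order at $u$ that covers all demands before $v$. Its cost is

$$c(u,v)=K+\sum_{u\le z<v}d_z(T_z-T_u).$$

A study horizon corresponds to its *terminal*, the first site after it. The optimal plans are the shortest paths from $o$ to the terminal.

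We may add to the arc costs any term of the form $\Phi(v)-\Phi(u)$, since this changes all paths to a terminal equally. With $\ell=T_v-T_u$, we have

$$-T_u(X_v-X_u)=\tfrac12\ell^2+\varepsilon_v\ell+\tfrac12(T_v^2-T_u^2)-(T_vX_v-T_uX_u),$$

and $K+\ell^2/2=(\ell-L)^2/2+L\ell$. We may therefore replace $c$ by

$$w(u,v)=\tfrac12(\ell-L)^2+\varepsilon_v\ell+\kappa_v-\kappa_u+\sum_{\tau\ge1:\ T_u\le\tau L<T_v}y_\tau\,(\tau L-T_u-L/2).\tag{3}$$

Bounding the terms separately gives

$$\left|w(u,v)-\tfrac12(\ell-L)^2\right|\le18\ \ \text{ if }\ell\le3L,\qquad w(u,v)\ge L^2\ \ \text{ if }\ell>3L.\tag{4}$$

In particular, every arc has $w\ge-18$.

LEMMA 3.

*(a) A track arc leaving the site at time $\tau L-g-\sigma\alpha_g(\tau)$, where $\sigma=\pm1$, has cost $y_\tau(g-L/2+\sigma\alpha_g(\tau))$, plus $\eta$ if it enters a red fork site.*

*(b) Every other arc between sites of cycles $\tau\ge1$ has $w\ge1$.*

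*(c) An arc between sites of different colors has $w\ge0.124L^2$. An arc from a blue site of cycle $\tau\ge1$ to a red site of cycle $\tau+1$ has $w\le0.127L^2$.*

*(d) Suppose that the periods with times before $T_u+3L$ lie within the study horizon and have admissible demands. An optimal plan that orders at $u$ then orders again before time $T_u+3L$.*

PROOF. (a) For an arc entering a fork site, use (2) and $\kappa_u=0$. For an arc leaving the last cycle of a fork, $(\ell-L)^2/2=\kappa_u$. For all remaining track arcs, $\ell=L$. In each case the sum in (3) has a single term.

(b) Suppose that the arc joins opposite sides of a fork in consecutive cycles, with half-widths $\alpha,\alpha'$. Compare it with the track arc having the same head. Its quadratic term is larger by $2\alpha\alpha'\ge2$, so $w\ge2-20/L-\eta L\ge1$. For any other arc, $\ell-L$ is within 4 of a nonzero multiple of 20, and (4) applies.

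(c) In the first case, $|\ell-L|\ge L/2-W-1\ge0.498L$. In the second, $|\ell-L|\le0.502L$. Now use (4) and $L\ge42{,}000$.

(d) There is a site $z$ with $L\le T_z-T_u\le2L$. The demand in $[T_z,T_u+3L)$ is at least $L-1$. If there were no further order before $T_u+3L$, an additional order at $z$ would save at least $L(L-1)>K$. □

Let $Y_\tau=\sum_{\tau'<\tau}y_{\tau'}$. We assign a *violation* to each fork:

* the fork of a check track for equation $e$ and index $s$ has violation $|A_e\cdot x^s+B_e\cdot x^{s+1}|$;
* the red fork in cycle $2(ns+i)$ has violation $1-|x^s_i|$.

Let $V_g(\tau)$ be the total violation of the forks of track $g$ that end before cycle $\tau$. We write $V_R$ for the red track.

Let $p(v)$ be the least cost of a path of track arcs from cycle 1 to $v$, and put $p=0$ in cycle 0. Such a path chooses a side of each completed fork independently. For $v$ in cycle $\tau\ge1$, Lemma 3(a) therefore gives

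$$\begin{aligned}&\left|p(v)-(g-L/2)Y_\tau+\eta V_g(\tau)\right|\le4n\eta&&\text{if }v\text{ is on the blue track }g,\\&0\le p(v)-\eta V_R(\tau)\le\eta&&\text{if }v\text{ is red.}\end{aligned}\tag{5}$$

The error terms account for a fork that is not yet completed.

Finally, let $F(v)$ be the length of a shortest path from $o$ to $v$. We have $w(o,\beta)=0.02L^2$ and $w(o,\rho)=0.045L^2$. The arc from $\rho$ to the red site of cycle 1 costs 0. Every blue site of cycle 1 is reached from $\beta$ at a cost of at most $W^2$: directly for lag $L-20$, and through time 0 for the other lags. Hence

$$F(v)\le0.045L^2+p(v)\ \ (v\text{ red}),\qquad F(v)\le0.02L^2+W^2+p(v)\ \ (v\text{ blue}).\tag{6}$$

### 3.3. Solutions and Forecast Horizons

We first show that a solution keeps both colors in contention.

LEMMA 4. *Suppose that $x^0,\ldots,x^S$ is a solution of length $S\ge1$. For the corresponding demands, every first lot has regret at least $K/6$ either at all red terminals or at all blue terminals of cycles $1,\ldots,2nS$. In particular, $m^*>S$.*

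PROOF. In these cycles, all $V$'s vanish. Also $|Y_\tau|\le n\eta$, because $\sum_i x^s_i=0$ for $s<S$. By (5), $|p(v)|\le1/100$.

Consider the quantity $w(u,v)+p(u)-p(v)$. It is nonnegative on track arcs, by the definition of $p$. By Lemma 3(b), it is nonnegative on all other arcs leaving a cycle $\tau\ge1$. After its first arc, a path has at most three arcs leaving sites of cycle 0, and on each of them the quantity is at least $-19$.

A path with first arc $(o,v_1)$ thus has length at least $w(o,v_1)-60$. If it changes color, its length is at least $w(o,v_1)+0.124L^2-60$, by Lemma 3(c). If $v_1\notin\{\beta,\rho\}$, then $w(o,v_1)\ge0.32L^2-18$.

At a red terminal, a path with $v_1\ne\rho$ therefore has length at least $0.144L^2-60$, whereas $F\le0.045L^2+1$. At a blue terminal, a path with $v_1=\rho$ has length at least $0.169L^2-60$, whereas $F\le0.021L^2$. Both differences exceed $L^2/12=K/6$.

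Now take any first lot $Q$. Let $v_1$ be the first site whose demand it does not fully cover, or the terminal if that comes earlier. If $v_1$ precedes the terminal, combine the surplus of $Q$ and all subsequent orders up to $v_1$ into one order at $v_1$. If $v_1$ is the terminal, discard them. Neither change raises the cost.

Hence a plan with first lot $Q$ costs at least as much as the best path starting with $(o,v_1)$. Whether $v_1=\rho$ does not depend on the terminal, which proves the claim about regrets. Using the terminals of cycle $2nS$, we see that no period before that cycle is a forecast horizon. □

Conversely, accumulated violations eliminate the red first lot. The guard tracks prevent the demands from offsetting these violations by a drift in $Y_\tau$.

LEMMA 5. *Suppose that $\sum_{s<S}\varphi(x^s,x^{s+1})>2rL^2/\eta$. Put $\tau_0=2n(S+1)+1$, and let $m$ be the period at time $(\tau_0+4)L$. For every $t\ge m$ and every nonnegative continuation of the demands after period $m$, the unique optimal first lot is $0.8L$.*

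PROOF. We first use the admissible demands themselves. Consider a shortest path to some site, and suppose that it does not start with $(o,\beta)$. It must start with $(o,\rho)$, since on any longer first arc an additional order at $\beta$ would save at least $0.8L\cdot L>K$.

Count the arc from $\rho$ to the red site of cycle 1 as a track arc. Let $u$ be the last site that the path reaches from $\rho$ by track arcs alone, and let $\tau$ be its cycle. Initial parts of shortest paths are shortest, so

$$F(u)\ge0.045L^2+p(u).\tag{7}$$

Suppose that $\tau\ge2$. The site $u$ can also be reached by one arc from cycle $\tau-1$ of any blue track $g$. Combining (5), (6), (7) and Lemma 3(c), we obtain

$$\eta\,[V_R(\tau-1)+V_g(\tau-1)]+(L/2-g)\,Y_{\tau-1}\le0.103L^2.\tag{8}$$

The two guard tracks give $|Y_{\tau-1}|\le0.21L$. Substituting this in (8) gives $V_R(\tau-1)+V_g(\tau-1)\le L^2/\eta$ for each of the $2r$ check tracks. If $\tau>\tau_0$, the sum of these inequalities contradicts the hypothesis. Hence $\tau\le\tau_0$.

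We claim that the path ends at $u$. Suppose that it continues along $(u,v)$, which is not a track arc. By Lemma 3(d), $v$ lies in a cycle $\tau'\le\tau+3$. Thus $|Y_{\tau'}|\le0.21L+1$, and this also holds when $\tau\le1$.

* If $v$ is red, then $w(u,v)\ge1$ by Lemma 3(b), or by (4) if $u=\rho$. But $p(v)\le p(u)+4\eta$ by (5). With (7), this contradicts (6).
* If $v$ is blue, the path reaches $v$ with length at least $0.045L^2+0.124L^2=0.169L^2$. However, (5) and (6) give
$$F(v)\le0.02L^2+W^2+\tfrac L2(0.21L+1)+1<0.13L^2,$$
again a contradiction.

This proves the claim. Consequently, every shortest path to a site beyond cycle $\tau_0$ starts with $(o,\beta)$.

Now take any continuation, any $t\ge m$, and an optimal plan. Its last order in periods $1,\ldots,m$ is at a site, which lies beyond cycle $\tau_0$ by Lemma 3(d). The part of the plan before that site is a shortest path to it, and it involves only admissible demands. The first lot is therefore the demand at $o$, namely $0.8L$. □

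We conclude:

THEOREM 1. *Consider the model with a constant setup cost $K$, unit holding cost, and real-valued demands subject to a range forecast. No algorithm distinguishes between the following two cases, even when it is known that one of them holds.*

*(A) There are a period $m$ and a quantity $Q$ such that $Q$ is the unique optimal first lot for every $t\ge m$ and every nonnegative sequence that is admissible in periods $1,\ldots,m$.*

*(B) There is an admissible sequence for which every first lot has regret at least $K/6$ for infinitely many study horizons.*

*In particular, it is undecidable whether $m^*<\infty$, and whether every admissible sequence has a forecast horizon. For each fixed $\delta>0$, these statements remain true when $b_t\le(1+\delta)a_t$ for all $t$.*

PROOF. If the periodic system has a solution, Lemma 4 gives (B). Otherwise, Lemmas 2 and 5 give (A). Apply Lemma 1. For the last statement, choose $\eta$ small enough. □

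REMARK 1. One may weaken Definition 1 by allowing only admissible continuations, or by tolerating any fixed regret below $K/6$. One may strengthen it by requiring a unique first lot. Theorem 1 covers all these versions, because (A) gives the strongest of them and (B) excludes the weakest.

COROLLARY 1. *In the model of Theorem 1:*

*(a) No computable function of the instance bounds $m^*$ on all instances with $m^*<\infty$.*

*(b) There is an instance in which every eventually periodic admissible sequence has a forecast horizon, but some admissible sequence has none.*

PROOF. (a) Let $S\ge1$ be such a bound for the instance built from a periodic system. Testing for a solution of length $S$ is a finite mixed-integer program. If there is none, the system has no solution. If there is one, Lemma 4 gives $m^*>S$, so $m^*=\infty$, and the system has a solution by Lemmas 2 and 5. This contradicts Lemma 1.

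(b) We use the argument of Wang (1961) for tilings. Some system has a solution but no periodic solution. Otherwise we could decide solvability by searching, in parallel, for a periodic solution and for a length with no solution. For such a system, every eventually periodic sequence has infinite total violation, so Lemma 5 applies to it. Lemma 4 applies to the solution. □

## 4. Rolling Horizons with Seasonal Costs

Theorem 1 concerns the first decision. Even in case (A), later decisions may lack forecast horizons. We now consider all decisions, in the basic model with setup costs $K_t>0$, unit prices $c_t\ge0$ and holding costs $h_t\ge0$. These are rational and eventually periodic, like the ranges.

DEFINITION 3. A window $m$ is *sufficient* if each order quantity $Q_s$ can be chosen as a function of $d_1,\ldots,d_{s+m}$ so that the following holds for every admissible $d$ and every $s$. The quantities $Q_1,\ldots,Q_s$ begin an optimal plan for every $t\ge s+m$ and every nonnegative sequence agreeing with $d$ through period $s+m$.

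Varying prices allow us to combine all check tracks into one blue pattern, whose choices are settled after a bounded delay.

**The instance.** Retain the perturbations $y_\tau$ and the half-widths of §3.1. Write $\alpha_0$ for the red half-widths and $\alpha_1,\ldots,\alpha_{2r}$ for those of the check tracks. Reset the constants to

$$P=3\cdot8^{2r},\qquad L=100P,\qquad\eta=1/(100nP).$$

Cycle 1 now consists of one period, the origin. Each cycle $\tau\ge2$ has one blue period for each label $\sigma\in\{\pm1\}^{2r}$, and one red period for each label $\sigma\in\{\pm1\}$. Define

$$\psi(\sigma,\tau)=\sum_{k=1}^{2r}8^k\sigma_k\alpha_k(\tau)\quad\text{(blue)},\qquad\psi(\sigma,\tau)=\sigma\alpha_0(\tau)\quad\text{(red)}.$$

For the period $v$ with label $\sigma$ in cycle $\tau$, put $\psi_v=\psi(\sigma,\tau)$ and $\xi_v=\psi(\sigma,\tau-1)$. At the origin both are zero. All these numbers lie in $[-P,P]$.

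Order the periods of a cycle by nondecreasing $\xi_v$, with a fixed rule for ties, and put $X_v=\tau L+\xi_v$. The data of period $v$ are as follows.

* The demand is $X_{v+1}-X_v$, plus $y_\tau$ if $v$ is last in its cycle.
* The holding cost is $L$ if $v$ is last in its cycle, and 0 otherwise.
* The price is $P-\psi_v$.
* The setup cost is $\frac12(L+\psi_v-\xi_v)^2+s_v$, where $s_v=\eta\alpha_0(\tau)$ for red periods and $s_v=0$ otherwise.

The order periods of any optimal plan form a shortest path. Indeed, serving each demand from the latest of the cheapest available orders gives an optimal plan with zero-inventory ordering. This plan uses every one of the orders, because setup costs are positive.

**Arc costs.** Let $\tau_v$ denote the cycle of $v$, and put $\theta_u=\tau_uL+\psi_u$. Serving period $z$ from period $u$ costs $P+\tau_zL-\theta_u$ per unit. Up to a term $\Phi(v)-\Phi(u)$,

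$$-\theta_u(X_v-X_u)=\tfrac12(X_v-\theta_u-L)^2-\tfrac12(X_u-\theta_u-L)^2.$$

We may therefore use the arc costs

$$w(u,v)=\tfrac12\big((\tau_v-\tau_u-1)L+\xi_v-\psi_u\big)^2+s_u+\sum_{\tau=\tau_u}^{\tau_v-1}y_\tau\big((\tau-\tau_u)L-\psi_u\big).\tag{9}$$

Call an arc *regular* if it joins consecutive cycles and $\xi_v=\psi_u$. All arcs from the origin to cycle 2 are regular.

In every cycle $\tau\ge2$, some check track has positive half-width, so blue periods have $|\psi|\ge5$, while red periods have $|\psi|\le1$. Two labels of one color have the same $\psi$ if they agree in every coordinate with positive half-width. Otherwise their values differ by at least 1.

It follows that a regular path keeps its color, and chooses one sign independently for each fork. That sign persists through the cycle following the fork. A blue fork of track $k$ contributes $-8^k\sigma_k\eta(A_e\cdot x^s+B_e\cdot x^{s+1})$ to the length of the path.

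Put $E(\tau)=-\eta\sum_k8^kV_k(\tau)$, where $V_k$ is the completed violation of check track $k$. For blue $v$, let $\Pi(v)$ be the least length of a regular path from the origin to $v$. For other $v$, let $\Pi(v)=E(\tau_v)$. At most one fork per track has its sign fixed by $v$, so

$$|\Pi(v)-E(\tau_v)|\le4nP\eta=0.04.$$

Also $0\le E(\tau)-E(\tau+1)\le0.02$. Define $\tilde w(u,v)=w(u,v)+\Pi(u)-\Pi(v)$. From (9) we obtain four facts.

1. Regular blue arcs, and arcs from the origin to cycle 2, have $\tilde w\ge0$. Every blue period is reached by a regular path of $\tilde w$-length zero.
2. Irregular arcs have $\tilde w\ge0.4$. Arcs that do not join consecutive cycles have $\tilde w\ge0.3L^2$.
3. For an arc between red periods of cycles $\tau$ and $\tau+1$, $\tilde w$ is at least $\eta$ times the total violation of all forks, red or blue, ending in cycle $\tau$.
4. Every period is reached by a path of $\tilde w$-length at most $3P^2$. For a red period, take one arc from a blue period of the preceding cycle, or from the origin.

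THEOREM 2. *For eventually periodic costs $K_t,c_t,h_t$ and real-valued demands subject to a range forecast, it is undecidable whether a sufficient window exists.*

PROOF. Suppose first that the periodic system has a solution, and use the corresponding demands. Then $E\equiv0$. Choosing the correct sign at each red fork gives a path of $\tilde w$-length zero to each red period of an even cycle.

By facts 1–3, all shortest paths to these red periods are regular, and so are all shortest paths to blue periods. Thus, for infinitely many study horizons, every optimal plan places its only order of cycle 2 in a red period. For infinitely many others, it places that order in a blue period. No window is sufficient.

Suppose now that the system has no solution, and let $d$ be any admissible sequence. By facts 1–4, a shortest path visits each cycle once. Its part up to its last blue period has $\tilde w$-length zero and is regular. The remaining part is red, and the forks ending along it have total violation at most $3P^2/\eta$. By Lemma 2, this part spans at most $\tau_1$ cycles, for a constant $\tau_1$ independent of $d$.

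Define the *canonical path* as the infinite regular blue path that takes the cheaper sign on each fork. It takes $+1$ in ties and wherever a sign has no effect. A fork and its following cycle span $4n$ cycles. Hence the canonical order of cycle $\tau$ depends only on demands through cycle $\tau+4n+1$.

Moreover, any regular blue path ending in cycle $\tau'$ can be changed to agree with the canonical path through cycle $\tau'-4n$, without changing its end or raising its length. To do so, reset every sign that is not fixed by the end.

Finally, let the demands be admissible through a period $j$ and arbitrary afterwards. Take an optimal plan with zero-inventory ordering for some $t\ge j$. Its last order $u\le j$ has $\tau_u\ge\tau_j-3$. Otherwise an additional order in cycle $\tau_u+2$ would save at least $(2L-2P)(2L-2P-1)$, which exceeds every setup cost.

The part of the plan before $u$ is a shortest path. We may replace it by one that agrees with the canonical path through cycle $\tau_j-\tau_1-4n-3$. A window of $\tau_1+4n+10$ cycles is therefore sufficient. Lemma 1 completes the proof. □

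We do not know whether Theorem 2 holds for constant costs.

## 5. Integer Demands

Dawande et al. (2007) showed that discrete future demands can shorten a minimal forecast horizon considerably, and they used integer programming to find such horizons. Discreteness also makes the guaranteed horizon computable, although it may be very long.

We return to constant costs. Let $K$ and the endpoints of the ranges be integers, and assume that $a_t\ge1$ for some period of the season. All demand sequences in Definition 1, including the continuations, are now restricted to integers. Let $N$ be the combined length of the initial segment and the season.

THEOREM 3. *Under these assumptions:*

*(a) If $m^*$ is finite, then $m^*\le2^{O((K+N)^2)}$.*

*(b) With $K$ written in unary, deciding whether $m^*$ is finite is PSPACE-complete.*

*(c) For some constant $\gamma>0$, there are instances with arbitrarily large $K+N$ and $2^{(K+N)^\gamma}\le m^*<\infty$.*

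PROOF. *Upper bounds.* We use the notation of Federgruen and Tzur (1995). Node $k$ is the end of period $k$, and $F(k)$ is the optimal cost through that period. The cost $c(k,j)$ is that of serving periods $k+1,\ldots,j$ by one order, with $c(j,j)=K$. Let $q(k)$ be the set of first nodes after 0 on the optimal paths to $k$.

Put $M=K+N+1$. Any $N$ consecutive admissible periods contain a positive demand, and holding a unit for more than $K$ periods costs more than a new order. Hence no optimal order covers $M$ admissible periods.

For $j\ge2M$ and $j-M<k\le j$, put $e_k=F(k)+c(k,j)-F(j)$. As a predecessor of a later node $t$, node $k$ has cost

$$e_k+(j-k)x,\qquad x=d_{j+1}+\cdots+d_t,\tag{10}$$

up to a term independent of $k$. If $e_k>K$, node $k$ is strictly dominated by node $j$ forever, and we discard it.

The *state* at $j$ consists of the position of $j$ in the season and, for each retained lag $j-k$, the integer $e_k\in\{0,\ldots,K\}$ and the set $q(k)\subseteq\{1,\ldots,M\}$. There are at most $H=N\big((K+2)2^M\big)^M$ states. By (10), the state and $d_{j+1}$ determine the next state.

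Period $j$ is a forecast horizon if and only if there is a node that, for every integer $x\ge0$, belongs to $q(k)$ for some minimizer $k$ of (10). This is the test in Theorem 1 of Federgruen and Tzur (1995), allowing for ties. For necessity, take $t=j+1$ and $d_{j+1}=x$. For sufficiency, replace the part of an optimal path up to its first node beyond $j$ by a path through a suitable minimizer; the value $x=0$ covers $t=j$. Distinct first nodes give distinct first lots, since a positive demand follows each of them. Only $x\le K+1$ need be tested.

If some admissible sequence fails the test at period $2M+H$, it fails at all of the periods $2M,\ldots,2M+H$, and it repeats a state among them. Repeating the intervening demands gives an admissible sequence with no forecast horizon. Thus either $m^*\le2M+H$ or $m^*=\infty$, which proves (a). A failing sequence can be guessed one period at a time in polynomial space. Membership in PSPACE follows from Savitch (1970).

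*Lower bounds.* Given a 3-CNF formula $\phi(z,z')$, it is PSPACE-complete to decide whether some infinite sequence of truth assignments satisfies $\phi(z^s,z^{s+1})$ for all $s$ (Orlin 1981; see also Papadimitriou 1994). Express each clause by the equation stating that the sum of its literals equals 1 plus two binary slack variables. In (1) we may then take $G=3$, so all half-widths are multiples of $1/6$.

Apply §3.1 with $\eta=1/(100nL)$ and $Z=6$. The spans $\ell$ in (2) take a bounded number of values, all within 2 of $L$. Hence $\eta$ and all $\varepsilon_v$ have a common denominator of polynomial magnitude. Multiplying the demands and the setup cost by it gives an integer instance with $K+N$ polynomial in the size of $\phi$.

A solution uses only the values $\pm1$, so it corresponds to integer demands, and Lemma 4 gives $m^*=\infty$. If there is no solution, Lemmas 2 and 5 give $m^*<\infty$. This proves (b).

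For (c), let $\phi$ state that a $k$-bit counter increases by one without overflow, using auxiliary variables for the carries. The formula has size $O(k)$. The system has a solution of length $2^k-1$ but no infinite solution. Hence $2^k\le m^*<\infty$, while $K+N$ is polynomial in $k$. □
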